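\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{An optimal square-root parallel speedup for many short reversible Markov chains with a known drift function}
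\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many-short-chains estimation starts Markov chains in a sublevel set $C$ of a drift function and runs them until they return. Under a geometric drift condition with rate $1-\delta$, the longest path can take order $1/\delta$ sequential steps. This paper shows that order $1/\sqrt{\delta}$ parallel rounds suffice, up to a logarithmic factor, for every reversible kernel whose drift function can be evaluated. The kernel is used only as a simulator. Its excursions are replaced by paths of a new non-reversible chain along which the drift function never decreases. Given draws from the target conditioned on $C$, and with normalized drift constants, the worst-case number of rounds needed to estimate an expectation to accuracy $\e$ with $p$ processors is shown to be of exact order $1/(p\delta\e^2)+\log(1/\e)/\sqrt{\delta}$ for small $\delta$ and $\e$. The speedup is impossible in general without reversibility. It is also impossible, with polynomially many processors, for algorithms that observe only the integrand and membership in $C$. The construction further gives a sampler in total variation, which needs only one starting point when a minorization condition holds within $C$.
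\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates integrals with respect to a target distribution $\Pi$ by simulating a Markov kernel $\P$ that leaves $\Pi$ invariant.
Each transition has to wait for the previous one.
On parallel hardware the running time is therefore governed by the number of sequential rounds of simulation, and it has long been debated how far many short chains can replace a long one \citep{gelman1992, geyer1992}.

\citet{brown2024} made the many-short-chains regime precise without a mixing time analysis.
His MSC estimator uses importance sampling to start chains in a set $C$ and sums each path until it returns to $C$.
The error and the path lengths are both controlled by a function $V$ with $\P V\le(1-\delta)V$ outside $C$.
However, these paths are short only on the time scale $1/\delta$.
When the kernel takes small steps, $\delta$ is small and additional processors do not shorten the longest path.
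This leaves open how few rounds a drift condition actually permits.

Our main contribution answers this question for reversible kernels, where the time scale is $1/\sqrt{\delta}$.
The idea is to use the drift function inside the simulation and not only in its analysis.
We construct a \textit{ladder chain}, which draws from $\P$ but accepts only certain draws that increase $V$, and we show that its paths out of $C$ represent $\Pi$ exactly.
A path uses about $1/\delta$ draws but accepts only about $1/\sqrt{\delta}$ of them.
The draws between two acceptances all come from the same state, so they can be simulated at the same time.
The requirements are reversibility, geometric drift to a sublevel set $C$ of a function $V$ that can be evaluated, and exact or importance sampling from $\Pi$ conditioned on $C$.
No transition density, smoothness, convexity or bound on the jumps is needed.

Section~\ref{section:estimator} defines the estimator.
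Section~\ref{section:analysis} bounds its mean squared error, its total cost and its number of rounds.
Section~\ref{section:optimal} proves matching lower bounds for all algorithms that access $\P$ by simulation and are given draws from $\Pi$ on $C$.
With normalized drift constants and small $\delta,\e$, the optimal number of rounds for accuracy $\e$ with $p$ processors is of order
\[
\frac{1}{p\,\delta\e^2}+\frac{\log(1/\e)}{\sqrt{\delta}}.
\]
That section also shows that neither reversibility nor the evaluation of $V$ can be dropped.
Section~\ref{section:sampling} turns the estimator into a sampler, replaces the draws on $C$ by a minorization condition, and treats polynomial drift.
Section~\ref{section:toy} gives an example and Section~\ref{section:conclusion} discusses limitations.

The closest estimators are those of \citet{brown2024} and \citet{douc2022}, which rest on Kac's formula \citep[Theorem 10.4.9]{meyn2009}.
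Like unbiased MCMC \citep{glynn2014, jacob2020}, they run ordinary paths of $\P$.
Square-root gains are known from non-reversible liftings.
These are proved for particular chains \citep{diaconis2000} or built from flows on the whole state space \citep{chen1999}.
General liftings along a direction use the total probabilities of moving up and down \citep{turitsyn2011, gagnon2024}, which a simulator does not supply, and the general guarantee of \citet{gagnon2024} limits the possible loss rather than proving a gain.
For random-walk Metropolis on smooth log-concave targets, reversible multiproposal schemes gain only polylogarithmic factors \citep{pozza2024}, whereas Picard iterations gain a factor $\sqrt d$ in dimension $d$ \citep{grazzi2025}.
We know of no earlier polynomial parallel speedup, at polynomial cost, that holds for all reversible kernels under a drift condition.

Several ingredients have precedents.
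The auxiliary variable of the ladder chain resembles the demon of \citet{creutz1983} and the persistent uniform variable of \citet{neal2020}, recently used to accelerate kinetic Langevin sampling \citep{bourabee2026}.
Those variables absorb accepted increments, whereas ours absorbs rejected ones.
Following the flow of a potential appears in electrical network theory \citep{berman1990} and in non-equilibrium importance sampling \citep{rotskoff2019, cao2022}.
Simulating a run of rejections in parallel is prefetching \citep{brockwell2006}.
Our bound on the number of acceptances combines Sparre Andersen's identity \citep[Section XII.7]{feller1971} with a forward and backward argument, in the spirit of the proof by \citet{peyre2008} of the bound of \citet{carne1985} and \citet{varopoulos1985}.

\section{The ladder estimator}
\label{section:estimator}

Let $\X$ be a Polish space, with all sets and functions taken to be Borel, and write $I_B$ for the indicator of $B$.
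Unless stated otherwise, the Markov kernel $\P$ is reversible with respect to the probability measure $\Pi$, that is,
\begin{align}
\Pi(dx)\P(x,dz)=\Pi(dz)\P(z,dx).
\label{eq:reversible}
\end{align}
This covers Metropolis-Hastings kernels, random scan Gibbs samplers and the marginal chains of two-block Gibbs samplers.
The estimator takes as input a function $V:\X\to[1,\infty)$ and constants $R\ge1$ and $\delta\in(0,1)$, which will come from the drift condition.
Define
\[
C=\{x:V(x)\le R\},\qquad H=\log(1+V/R),\qquad \Delta(x,z)=H(z)-H(x).
\]
The drift condition will imply $\Pi(C)>0$, and we write $\Pi_C=\Pi(\cdot\mid C)$.

The \textit{ladder chain} $\xi_k=(X_k,U_k)$ takes values in $\X\times[0,\infty)$.
Given $\xi_k=(x,u)$, draw $Z\sim\P(x,\cdot)$ and set
\begin{align}
\xi_{k+1}=
\begin{cases}
(Z,\;u) & \text{if } \Delta(x,Z)>u,\\
(x,\;u-\Delta(x,Z)) & \text{if } \Delta(x,Z)\le u.
\end{cases}
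\label{eq:ladder}
\end{align}
A step of the first kind is called a \textit{move}.
The chain thus waits at $x$ until the sum of the proposed increments of $H$ exceeds $u$, and then moves to the draw that caused the crossing.
Every move increases $V$, so the chain never returns to $C$ after leaving it.

Put $q=1-\delta/4$.
Given $X_0\in C$, let $U_0$ have density $e^{-u/2}/2$, and let $G$ be independent of the chain with $\Prob(G\ge k)=q^k$ for $k=0,1,\ldots$.
For $\phi:\X\to\R$, define
\begin{align}
S(\phi)=\phi(X_0)+I_{\{X_1\notin C\}}\sum_{k=1}^{G+1}q^{1-k}\,e^{(U_0-U_k)/2}\,\phi(X_k).
\label{eq:sum}
\end{align}
A path with $X_1\in C$ is stopped after this one step.
We write $\E_x$ for the expectation when $X_0=x$ and $U_0,G$ have these distributions.

The initial states come from importance sampling as in \citet{brown2024}, except that the proposal has to cover only $C$.
Let $Q$ be a probability measure on $C$ such that $w=d\Pi_C/dQ$ is positive and known up to a constant, and put $\chi=\int w\,d\Pi_C$.
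For independent $Y_1,\ldots,Y_N\sim Q$, let $\Pi^N_Y$ give mass $w(Y_i)/\sum_jw(Y_j)$ to $Y_i$.
Exact draws from $\Pi_C$ are included by the convention $N=\infty$, $\Pi^N_Y=\Pi_C$ and $\chi/N=0$.
Given $Y$, simulate $M$ independent paths with $X_0\sim\Pi_Y^N$, and let $S^1,\ldots,S^M$ be their sums.
The \textit{ladder estimator} is
\[
\widehat\Pi(\phi)=\frac{\sum_{m=1}^MS^m(\phi)}{\sum_{m=1}^MS^m(1)}.
\]

A \textit{round} is a collection of draws from $\P$ that are made at the same time, together with the evaluation of $V$ at the results.
Algorithm~\ref{algorithm:ladder} uses $b$ draws per round for each path that has left $C$.
Whether a draw is used depends only on the draws before it, so discarding the unused ones does not change the law of the path.
Locating the first move in a round requires only the partial sums of $b$ real numbers.

\begin{algorithm}[ht]
\caption{Ladder estimator with batch size $b$}
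\label{algorithm:ladder}
Construct $\Pi^N_Y$\;
\For{$m=1,\ldots,M$ in parallel}{
Draw $X_0\sim\Pi_Y^N$, $U_0$ and $G$, and take one step of \eqref{eq:ladder}\;
\While{$X_1\notin C$ and fewer than $G+1$ steps have been taken}{
In one round, draw $b$ independent points from $\P(x,\cdot)$ at the current state $x$\;
Use them in order in \eqref{eq:ladder} up to the first move or step $G+1$, and discard the rest\;
}
Compute $S^m(\phi)$ and $S^m(1)$ from \eqref{eq:sum}\;
}
Return $\widehat\Pi(\phi)$\;
\end{algorithm}

\section{Error and run length analysis under geometric drift conditions}
\label{section:analysis}

This section proves in Theorem~\ref{theorem:main} that the ladder estimator is accurate, has bounded average cost per path, and finishes on the time scale $1/\sqrt\delta$.
We write the drift condition in the following form.

\begin{assumption}
\label{assumption:drift}
(Geometric drift condition)
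For some $\kappa\ge1$ and every $x\in\X$,
\[
(\P V)(x)\le(1-\delta)V(x)+\kappa\delta R\,I_C(x).
\]
\end{assumption}

Any condition $\P V\le(1-\delta)V+KI_C$ has this form with $\kappa=\max\{1,K/(\delta R)\}$.
The geometric drift condition $\P V\le\gamma V+K$ of \citet{brown2024} gives
\begin{align}
R=\frac{2K}{1-\gamma},\qquad\delta=\frac{1-\gamma}{2},\qquad\kappa=1.
\label{eq:normalized}
\end{align}
We call the case $\kappa=1$ \textit{normalized}.
The first result is an analogue of Kac's formula for paths that never return.

\begin{proposition}
\label{proposition:representation}
Assume \eqref{eq:reversible} and Assumption~\ref{assumption:drift}.
For every $\Pi$-integrable $\phi$,
\[
\int_C\E_x[S(\phi)]\,\Pi_C(dx)=\frac{1}{\Pi(C)}\int_\X\phi\,d\Pi.
\]
\end{proposition}

The weights in \eqref{eq:sum} are chosen so that the drift condition controls their second moments.

\begin{proposition}
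\label{proposition:variance}
Assume \eqref{eq:reversible} and Assumption~\ref{assumption:drift}.
If $|\phi|\le\sqrt{R+V}$, then
\[
\int_C\E_x[S(\phi)^2]\,\Pi_C(dx)\le\frac{89\kappa R}{\delta},
\qquad
\sup_{x\in C}\E_x[S(\phi)^2]\le\frac{243\kappa R}{\delta^2}.
\]
\end{proposition}

The next bound is the source of the speedup.
Let $J$ be the number of moves among the steps $2,\ldots,G+1$.
Although $G$ is of order $1/\delta$, the number $J$ has a geometric tail on the scale $1/\sqrt\delta$.

\begin{proposition}
\label{proposition:moves}
Assume \eqref{eq:reversible} and Assumption~\ref{assumption:drift}.
If $X_0\sim\Pi_C$, then for every integer $j\ge0$,
\[
\Prob(X_1\notin C,\ J\ge j)\le\kappa\delta\left(1-\frac{\sqrt\delta}{2}\right)^j.
\]
\end{proposition}

To see why this should hold, note that the waiting time at $x$ is at least the first ascending ladder epoch of a random walk with increments $\Delta(x,Z)$.
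In reversed time, it is at least the first descending ladder epoch of the same walk.
Either epoch may be short, but by Sparre Andersen's identity they cannot both be short, whatever the law of the increments.
Reversibility allows us to use the two directions of time together.

\begin{theorem}
\label{theorem:main}
Assume \eqref{eq:reversible} and Assumption~\ref{assumption:drift}, and let $1\le b\le\lceil\delta^{-1/2}\rceil$.
Then
\[
\sup_{|\phi|\le\sqrt V}\E\left|\widehat\Pi(\phi)-\int_\X\phi\,d\Pi\right|^2
\le\kappa^2R\left(\frac{356}{\delta M}+\frac{3888\,\chi}{\delta^2N}\right).
\]
Let $W$ be the total number of draws from $\P$ in Algorithm~\ref{algorithm:ladder}, including discarded ones, and let $D$ be its number of rounds.
There is an event $\cA$, determined by $Y$, with $\Prob(\cA^c)\le4\chi/N$ such that for all $t>0$,
\[
\E[WI_\cA]\le14\kappa M,
\qquad
\Prob\left(\cA,\ D>2+\frac{8t}{b\delta}\right)\le3\kappa\delta Me^{-t}.
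\]
\end{theorem}

The bound on the number of rounds improves linearly in $b$ up to $b=\lceil\delta^{-1/2}\rceil$, while the bounds on the error and the total cost do not change.
In the normalized case with exact draws from $\Pi_C$, a root mean squared error of $\e\sqrt R$ is reached with $O(\delta^{-1}\e^{-2})$ draws in $O(\delta^{-1/2}\log(2/\e))$ rounds.
The importance samples are independent and add no sequential cost.

The variance bound stated in \citet[Proposition 2]{brown2024} stays bounded as $\delta\to0$.
This is because its proof evaluates $\sum_k\gamma_R^{k/2}$ as $\sum_k(\gamma_R/2)^k$.
We do not use that bound, and the next section shows that the factor $1/\delta$ is necessary.

\section{Optimality results under geometric drift conditions}
\label{section:optimal}

We now compare the ladder estimator with every other way of using a simulator for $\P$.
An \textit{algorithm with $p$ processors} knows $\X,V,R,\delta$ and $\phi$, and may use any number of independent draws from $\Pi_C$ for free.
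In each round it names up to $p$ states, with repetition allowed, and receives an independent draw from $\P$ at each.
The states are arbitrary and may depend on the past and on extra randomness, so branching, resampling and interacting chains are all covered.
The algorithm has no other access to $\Pi$ or $\P$.
Some such restriction is needed, since with a proposal and weights for all of $\Pi$, importance sampling would use no transitions at all.

Let $D^*(\delta,\e,p)$ be the least $n$ with the following property.
For all $\X,V,R$ and $|\phi|\le\sqrt V$, some algorithm with $p$ processors and $n$ rounds estimates $\int\phi\,d\Pi$ to within $\e\sqrt R$ with probability at least $3/4$, for every pair $(\P,\Pi)$ satisfying \eqref{eq:reversible} and Assumption~\ref{assumption:drift} with $\kappa=1$.

\begin{theorem}
\label{theorem:optimal}
There is an absolute constant $c$ such that for all $\delta\in(0,1/36]$, $\e\in(0,1/81]$ and $p\ge1$,
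\[
\max\left\{\frac{1}{400\,p\,\delta\e^2},\ \frac{\log(1/\e)}{8\sqrt\delta}\right\}
\le D^*(\delta,\e,p)\le
c\left(\frac{1}{p\,\delta\e^2}+\frac{\log(1/\e)}{\sqrt\delta}\right).
\]
The upper bound is attained by the ladder estimator.
\end{theorem}

One estimator is therefore optimal, up to a constant, for every number of processors.
The speedup is linear until $p$ is of order $1/(\sqrt\delta\,\e^2\log(1/\e))$, and further processors cannot improve the order of the worst case.

The square root depends on both reversibility and the evaluation of $V$.
Call an algorithm \textit{blind} if it requests transitions only from states it has already received, and learns about the problem only through $\delta$, $R$ and the values of $I_C$ and $\phi$ at those states.
Estimators that run $\P$ until it returns to $C$ and sum $\phi$ along the way are blind.

\begin{proposition}
\label{proposition:necessary}
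Let $\delta\in(0,1/36]$ and $\e\in(0,1/81]$, and consider the estimation problem that defines $D^*(\delta,\e,p)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:reversible} is weakened to $\Pi\P=\Pi$, then at least $\log(1/\e)/(6\delta)$ rounds are necessary for every $p$.
\item[(ii)] If \eqref{eq:reversible} is kept but the algorithm is blind, then its number of rounds $n$ satisfies $n\log(2np)\ge1/(1024\,\delta)$.
\end{enumerate}
\end{proposition}

\section{Sampling results under drift and minorization conditions}
\label{section:sampling}

The ladder chain can also produce an unweighted draw from $\Pi$, at a cost that is polylogarithmic in the accuracy.
For $\e\in(0,1/2)$, put
\[
A=\log(6\kappa/\e),\qquad n=\lceil4A/\delta\rceil,\qquad M=\lceil4(n+1)A\rceil.
\]
A \textit{trial} draws independently $X_0\sim\Pi_C$, $U_0$ uniform on $[0,2A]$, and $k$ uniform on $\{0,\ldots,n\}$.
It runs the ladder chain for $k$ steps with batch size $b=\lceil\delta^{-1/2}\rceil$.
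If $k\ge1$ and $X_1\in C$, the trial stops and fails.
Otherwise it accepts $X_k$ when $U_k\le A$.
The \textit{ladder sampler} runs $M$ independent trials in parallel and returns the accepted state of the trial with the smallest index.
If no trial accepts, or if the trials have not all finished after $15A/\sqrt\delta$ rounds, it returns the initial state of the first trial.

\begin{theorem}
\label{theorem:sampler}
Assume \eqref{eq:reversible} and Assumption~\ref{assumption:drift}.
The law of the output of the ladder sampler is within $\e$ of $\Pi$ in total variation.
The sampler uses at most $15A/\sqrt\delta$ rounds, at most $21A^2/\delta$ draws from $\Pi_C$, and on average at most $336\kappa A^2/\delta$ draws from $\P$.
Conversely, if $\kappa=1$, $\delta\le1/36$ and $\e\le1/81$, then every algorithm in the sense of Section~\ref{section:optimal} with this total variation guarantee needs at least $\log(1/\e)/(8\sqrt\delta)$ rounds in the worst case.
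\end{theorem}

Under a strongly aperiodic minorization condition on $C$, as in \citet{baxendale2005}, the draws from $\Pi_C$ can be produced by the kernel itself.

\begin{corollary}
\label{corollary:minorization}
Assume \eqref{eq:reversible} and Assumption~\ref{assumption:drift}.
Suppose $\P(x,\cdot)\ge\eta\nu$ for all $x\in C$, where $\eta>0$ is known and $\nu$ is a probability measure on $C$.
Starting from any one point of $C$, a draw within $2\e$ of $\Pi$ in total variation can be simulated with at most $42A^2\delta^{-3/2}$ processors in at most
\[
\frac{15A}{\sqrt\delta}+\left\lceil\frac1\eta\log\frac{21A^2}{\delta\e}\right\rceil
\]
rounds.
\end{corollary}

A truncation extends the result to polynomial drift.

\begin{corollary}
\label{corollary:polynomial}
Assume \eqref{eq:reversible} and $\P V\le V-c_0V^a+KI_C$ for some $a,c_0\in(0,1)$ and $K>0$.
Given draws from $\Pi_C$, a draw within $2\e$ of $\Pi$ in total variation can be simulated in
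$O(\e^{-(1-a)/(2a)}\log(1/\e))$
rounds with a number of processors polynomial in $1/\e$.
The constants depend only on $a,c_0,K$ and $R$.
\end{corollary}

Under this drift condition, with irreducibility, aperiodicity and a small set $C$, the convergence rate of \citet{jarner2002} corresponds to order $\e^{-(1-a)/a}$ steps of $\P$.
Corollary~\ref{corollary:polynomial} halves that exponent.

\section{Toy example: Autoregressive process}
\label{section:toy}

We return to the first example of \citet{brown2024}, where $\P(x,\cdot)=N(\rho x,(1-\rho^2)I_d)$ with $\rho\in(0,1)$.
This kernel is reversible with respect to $N(0,I_d)$.
With $V(x)=1+\norm{x}_2^2$ we have $\P V=\rho^2V+(1-\rho^2)(d+1)$, so \eqref{eq:normalized} gives
\[
\delta=\frac{1-\rho^2}{2},\qquad R=2(d+1),\qquad C=\{x:\norm{x}_2^2\le2d+1\}.
\]
Take exact draws from $\Pi_C$ and $b=\lceil\delta^{-1/2}\rceil$.
By Theorem~\ref{theorem:main}, $M=\lceil356/(\delta\e^2)\rceil$ paths estimate each coordinate of the mean with root mean squared error at most $\e\sqrt{2(d+1)}$, where $\e\in(0,1)$.
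With probability at least $0.99$, they finish within
\[
2+\frac{8\sqrt2}{\sqrt{1-\rho^2}}\log(300\,\delta M)
\]
rounds.
This bound does not depend on $d$, and $\delta M$ stays bounded as $\rho\to1$.

Ordinary paths behave differently.
After $k$ steps from $x\in C$, the autoregressive process is at $\rho^kx\in C$ plus centered Gaussian noise with coordinate variance at most $2\delta k$.
Among $M$ paths of length $n$, the probability that any reaches distance $1$ from $C$ is therefore at most $2dMn\exp(-1/(4d\delta n))$.
Fix $d$ and let $\rho\to1$ with $M$ polynomial in $1/\delta$.
Then ordinary paths need length at least of order $1/(\delta\log(1/\delta))$ just to visit this region, whose probability under $\Pi$ is a positive constant.

\section{Discussion and conclusions}
\label{section:conclusion}

For a reversible kernel, an explicit drift function does more than certify that paths are short.
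It can be used to reduce their parallel length from the scale $1/\delta$ to the scale $1/\sqrt\delta$, with a total cost that is optimal in the normalized case.
The weights are nonnegative, so $\widehat\Pi$ is a random probability measure and one simulation serves all integrands.

There are several limitations.
The gain is measured against the time scale certified by the drift condition, which may be longer than the true return times.
It offers nothing when $\delta$ is of constant order, as it is under \eqref{eq:normalized} for the P\'olya-Gamma sampler studied by \citet{brown2024}.
The difficulty of sampling inside $C$ remains, and the constants $\chi$ and $1/\eta$ can be exponential in the dimension.
Optimality is proved only for $\kappa=1$ and in the worst case.
The numerical constants have not been tuned, and we have not studied empirical performance.

Two questions seem natural.
The first is whether a drift function learned from simulations, which satisfies the drift inequality only approximately, can give the same speedup.
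The second is whether ladder chains for a nested family of sets can be combined at polynomial cost, so that $C$ could be taken very small in high dimensions.

\appendix

\section{Supporting technical results for Section~\ref{section:analysis}}

Throughout this appendix, \eqref{eq:reversible} and Assumption~\ref{assumption:drift} hold.
Put $\lambda=1-\delta/2$ and $\theta=1-\sqrt\delta/2$, so that $\lambda\le q^2$ and $\theta=1-\sqrt{1-q}$.
Since $e^{\Delta(x,z)}=(R+V(z))/(R+V(x))$ and $V>R$ outside $C$, the drift condition gives
\begin{align}
\int e^{\Delta(x,z)}\P(x,dz)\le
\begin{cases}
\lambda & x\notin C,\\
1+\kappa\delta & x\in C.
\end{cases}
\label{eq:exp_drift}
\end{align}
We begin with bounds on the stationary flow of $V$ and $H$.

\begin{lemma}
\label{lemma:flow}
We have $\Pi(C)>0$.
With $\bar\Pi=\Pi/\Pi(C)$ and $\Delta_-=\max\{-\Delta,0\}$,
\begin{align}
&\int_\X V\,d\bar\Pi\le\kappa R,
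\label{eq:moment}\\
&\int_C\int_{C^c}[V(z)-V(x)]\,\P(x,dz)\,\bar\Pi(dx)\le\kappa\delta R,
\label{eq:outflow}\\
&\int_{C^c}\int_\X\Delta_-(x,z)\,\P(x,dz)\,\bar\Pi(dx)\le\kappa\sqrt\delta.
\label{eq:downflow}
\end{align}
\end{lemma}

\begin{proof}
Iterating the drift condition gives
$\P^nV\le(1-\delta)^nV+\kappa\delta R\sum_{k<n}(1-\delta)^{n-1-k}\P^kI_C$.
For $L>0$ we have $\P^n(V\wedge L)\le(\P^nV)\wedge L$, where $\wedge$ is the minimum.
By invariance,
\[
\int(V\wedge L)\,d\Pi\le\int\big([(1-\delta)^nV]\wedge L\big)\,d\Pi+\kappa R\,\Pi(C).
\]
Letting $n\to\infty$ and then $L\to\infty$ gives $1\le\int V\,d\Pi\le\kappa R\,\Pi(C)$.
This proves $\Pi(C)>0$ and \eqref{eq:moment}.

By reversibility, the integral of $V(z)-V(x)$ over $C\times C$ is zero.
The left side of \eqref{eq:outflow} therefore equals $\int_C(\P V-V)\,d\bar\Pi\le\kappa\delta R$.

By reversibility again, $\Delta$ has a symmetric law under $\bar\Pi(dx)\P(x,dz)$.
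Integrating with respect to this measure and using \eqref{eq:exp_drift},
\[
\iint\Delta_-^2=\iint\frac{\Delta^2}{2}\le\iint(\cosh\Delta-1)=\iint(e^\Delta-1)\le\kappa\delta.
\]
Since $\bar\Pi(C^c)\le\kappa$ by \eqref{eq:moment}, the Cauchy-Schwarz inequality gives \eqref{eq:downflow}.
\end{proof}

Define the \textit{descending chain} by \eqref{eq:ladder} with $\Delta$ replaced by $-\Delta$.
Its moves decrease $V$.
Write $\Prob_{x,u}$ and $\Prob^*_{x,u}$ for the laws of the ladder chain and the descending chain started at $(x,u)$.
Let $\bP$ and $\bP^*$ be the $\sigma$-finite path measures obtained by integrating these laws against
\[
\mu(dx,du)=\bar\Pi(dx)\,du\qquad\text{on }\X\times[0,\infty),
\]
and let $\bE$ and $\bE^*$ be the corresponding integrals.
The two chains are time reversals of each other.

\begin{lemma}
\label{lemma:reversal}
For every $n\ge1$ and every nonnegative function $F$,
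\[
\bE[F(\xi_0,\ldots,\xi_n)]=\bE^*[F(\xi_n,\ldots,\xi_0)].
\]
\end{lemma}

\begin{proof}
On $\X^2\times[0,\infty)$, consider the measure $\varrho=\bar\Pi(dx)\P(x,dz)\,du$ and the map
\[
\Psi(x,z,u)=
\begin{cases}
(z,x,u) & u<\Delta(x,z),\\
(x,z,u-\Delta(x,z)) & u\ge\Delta(x,z).
\end{cases}
\]
It sends $\{u<\Delta\}$ bijectively onto $\{u<-\Delta\}$, and preserves $\varrho$ there by \eqref{eq:reversible}.
It sends $\{u\ge\Delta\}$ bijectively onto $\{u\ge-\Delta\}$, and preserves $\varrho$ there because it translates $u$.
Hence $\Psi$ is a measure-preserving bijection.
Its inverse is given by the same formula with $-\Delta$ in place of $\Delta$.

Let $\mathrm{pr}(x,z,u)=(x,u)$.
The law of $(\xi_0,\xi_1)$ under $\bP$ is the image of $\varrho$ by $(\mathrm{pr},\mathrm{pr}\circ\Psi)$.
This equals the image of $\varrho$ by $(\mathrm{pr}\circ\Psi^{-1},\mathrm{pr})$, which is the law of $(\xi_1,\xi_0)$ under $\bP^*$.
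The transition kernels $\mathcal K$ and $\mathcal K^*$ of the two chains thus satisfy
$\mu(d\xi)\mathcal K(\xi,d\xi')=\mu(d\xi')\mathcal K^*(\xi',d\xi)$.
Applying this identity $n$ times proves the lemma.
\end{proof}

Both chains inherit the drift of $\P$.
Let $\sigma=\inf\{k\ge0:X_k\in C\}$.

\begin{lemma}
\label{lemma:supermartingale}
For $x\notin C$, $u\ge0$ and $k\ge0$,
\begin{align}
\E_{x,u}\big[e^{H(X_k)-U_k}\big]\le\lambda^ke^{H(x)-u}.
\label{eq:forward}
\end{align}
For all $x\in\X$ and $u,k,s\ge0$, with $k$ an integer,
\begin{align}
\Prob^*_{x,u}(\sigma>k)\le\lambda^ke^{H(x)+u},
\qquad
\Prob^*_{x,u}(U_\sigma>s)\le e^{H(x)+u-s}.
\label{eq:backward}
\end{align}
\end{lemma}

\begin{proof}
In both cases of \eqref{eq:ladder}, the quantity $H(X_k)-U_k$ changes by $\Delta(X_k,Z)$.
A ladder chain started outside $C$ stays outside $C$, so \eqref{eq:forward} follows from \eqref{eq:exp_drift}.
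For the descending chain, it is $H(X_k)+U_k$ that changes by $\Delta(X_k,Z)$ at each step.
Hence $\lambda^{-(k\wedge\sigma)}\exp[H(X_{k\wedge\sigma})+U_{k\wedge\sigma}]$ is a supermartingale.
Since $H$ and $U_k$ are nonnegative, the first bound in \eqref{eq:backward} follows, and $\sigma$ is almost surely finite.
Fatou's lemma gives $\E^*_{x,u}[e^{U_\sigma}]\le e^{H(x)+u}$, and Markov's inequality gives the second bound.
\end{proof}

Let $\cL=\{X_0\in C,\ X_1\notin C\}$.
For the ladder chain, $\cL$ coincides with $\{X_0\in C,\ X_1,\ldots,X_k\notin C\}$ for every $k\ge1$.
Lemma~\ref{lemma:reversal} therefore gives, for nonnegative $F$ and $k\ge1$,
\begin{align}
\bE[I_\cL\,F(\xi_0,\xi_k)]=\bE^*[I_{\{\sigma=k\}}F(\xi_k,\xi_0)].
\label{eq:last_exit}
\end{align}
Also $0<\Delta(x,z)\le[V(z)-V(x)]/R$ for $x\in C$ and $z\notin C$, so \eqref{eq:outflow} gives
\begin{align}
\bP(\cL)=\int_C\int_{C^c}\Delta(x,z)\,\P(x,dz)\,\bar\Pi(dx)\le\kappa\delta.
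\label{eq:launch}
\end{align}

\begin{proof}[Proof of Proposition~\ref{proposition:representation}]
It is enough to treat $\phi\ge0$.
The term $\phi(X_0)$ contributes $\int_C\phi\,d\bar\Pi$.
In the $k$th term of the sum in \eqref{eq:sum}, the factor $q^{1-k}$ cancels $\Prob(G\ge k-1)$, and $e^{U_0/2}$ times the density of $U_0$ equals $1/2$.
By \eqref{eq:last_exit}, the sum contributes
\[
\sum_{k\ge1}\bE\left[I_\cL\,\tfrac12e^{-U_k/2}\phi(X_k)\right]
=\bE^*\left[I_{\{1\le\sigma<\infty\}}\,\tfrac12e^{-U_0/2}\phi(X_0)\right]
=\int_{C^c}\phi\,d\bar\Pi.
\]
The last equality uses that $\sigma$ is finite, by \eqref{eq:backward}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:variance}]
For $k\ge1$, let $B_k=I_{\{G\ge k-1\}}q^{1-k}e^{(U_0-U_k)/2}\phi(X_k)$.
On $\cL$ the first step is a move, so $U_1=U_0$.
Since $\phi^2\le Re^H$, the bound \eqref{eq:forward} gives on $\cL$
\begin{align*}
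\E[B_k^2\mid\xi_0,\xi_1]
&\le q^{1-k}Re^{U_1}\,\E\big[e^{H(X_k)-U_k}\mid\xi_1\big]\\
&\le(\lambda/q)^{k-1}[R+V(X_1)]
\le q^{k-1}[R+V(X_1)].
\end{align*}
Since $\sum_{k\ge0}q^{k/2}\le2/(1-q)=8/\delta$, Minkowski's inequality yields
\begin{align}
\E_x\big[(S(\phi)-\phi(x))^2\big]\le\frac{64}{\delta^2}\,\E_x\big[I_\cL\,(R+V(X_1))\big].
\label{eq:second_moment}
\end{align}
For $x\in C$, the expectation on the right is at most $R+(\P V)(x)\le3\kappa R$, and $|\phi(x)|\le\sqrt{2R}$.
Thus $\E_x[S(\phi)^2]\le(8+1)^2\cdot3\kappa R/\delta^2$, which is the second claim.

Given $X_0=x\in C$ and a first draw $z\notin C$, the chain moves with probability
\[
1-e^{-\Delta(x,z)/2}\le1-e^{-\Delta(x,z)}=\frac{V(z)-V(x)}{R+V(z)}.
\]
By \eqref{eq:outflow}, the integral of \eqref{eq:second_moment} with respect to $\Pi_C$ is then at most $64\kappa R/\delta$.
The first claim follows from $(8+\sqrt2)^2\le89$.
\end{proof}

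We turn to the number of moves.
For either chain, let $T_0<T_1<\cdots$ be the successive steps at which it moves.
Set $T_j=\infty$ if there is no such step, and $q^\infty=0$.

\begin{lemma}
\label{lemma:waiting}
There is a function $\zeta:\X\to(0,\infty)$ such that for all $x\in\X$ and $u\ge0$,
\[
\E_{x,u}\big[q^{T_0}\big]\le\theta\,\zeta(x),
\qquad
\E^*_{x,u}\big[q^{T_0}\big]\le\theta/\zeta(x).
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $(\Sigma_n)_{n\ge0}$ be the random walk from $0$ whose increments are distributed as $\Delta(x,Z)$ with $Z\sim\P(x,\cdot)$.
Define
\[
\tau_+=\inf\{n\ge1:\Sigma_n>0\},\qquad
\tau_-=\inf\{n\ge1:\Sigma_n\le0\},\qquad
\alpha_\pm=\E[q^{\tau_\pm}].
\]
For the ladder chain, $T_0$ is distributed as $\inf\{n:\Sigma_n>u\}\ge\tau_+$.
For the descending chain, it is distributed as $\inf\{n:\Sigma_n<-u\}\ge\tau_-$.
The two expectations in the lemma are therefore at most $\alpha_+$ and $\alpha_-$.

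Sparre Andersen's identity \citep[Section XII.7]{feller1971} gives
\[
(1-\alpha_+)(1-\alpha_-)=1-q.
\]
We recall the short argument.
The maximum of $\Sigma_0,\ldots,\Sigma_n$ is first attained at time $k$ with probability $\Prob(\tau_->k)\Prob(\tau_+>n-k)$, as is seen by reversing the first $k$ increments.
These probabilities sum to $1$ over $k\le n$.
Multiplying by $q^n$, summing over $n$, and using $\sum_kq^k\Prob(\tau_\pm>k)=(1-\alpha_\pm)/(1-q)$ gives the identity.

By the Cauchy-Schwarz inequality, $\sqrt{\alpha_+\alpha_-}+\sqrt{(1-\alpha_+)(1-\alpha_-)}\le1$.
Hence $\alpha_+\alpha_-\le\theta^2$.
The measurable function $\zeta(x)=\max\{\alpha_+/\theta,\theta\}$ satisfies $\alpha_+\le\theta\zeta(x)$ and $\alpha_-\zeta(x)\le\theta$.
\end{proof}

\begin{lemma}
\label{lemma:moves}
For every $j\ge0$, the number $r_j=\bE[I_\cL\,q^{T_j-1}]$ satisfies $r_j\le\sqrt2\,\kappa\delta\,\theta^j$.
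\end{lemma}

\begin{proof}
On $\{T_0=1\}$, define
\[
\Xi_j^{\pm}=\theta^{-j}q^{T_j-1}\prod_{i=0}^{j-1}\zeta(X_{T_i})^{\pm1},
\]
with the value $0$ if $T_j=\infty$.
Then $\Xi_0^\pm=1$.
By Lemma~\ref{lemma:waiting} and the strong Markov property at the times $T_j$, the sequence $(\Xi_j^-)$ is a supermartingale for the ladder chain, and $(\Xi^+_j)$ is a supermartingale for the descending chain.
Since $T_0=1$ on $\cL$, the Cauchy-Schwarz inequality gives
\begin{align}
\theta^{-2j}r_j^2
=\left(\bE\Big[I_\cL\sqrt{\Xi_j^-\,\Xi_j^+}\Big]\right)^2
\le\bE[I_\cL\,\Xi_j^-]\;\bE[I_\cL\,\Xi_j^+]
\le r_0\,\bE[I_\cL\,\Xi_j^+].
\label{eq:cs}
\end{align}

We evaluate the last factor in reversed time.
On $\cL\cap\{T_j=n\}$, the path $\xi_0,\ldots,\xi_n$ has exactly $j+1$ moves, including its first and last steps, and $X_0$ is its only state in $C$.
The reversed paths are therefore those with $T_0=1$ and $T_j=\sigma=n$.
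The product in $\Xi_j^+$ runs over the $j$ states occupied between consecutive moves, and reversal only changes their order.
Applying Lemma~\ref{lemma:reversal} and summing over $n$,
\[
\bE[I_\cL\,\Xi_j^+]=\bE^*\big[I_{\cL^*}\,I_{\{T_j=\sigma\}}\,\Xi_j^+\big],
\qquad
\cL^*=\{X_0\notin C,\ T_0=1\}.
\]
On $\cL^*$, the index $\iota$ with $T_\iota=\sigma$ is a stopping time for the nonnegative supermartingale $(\Xi_j^+)$.
Optional stopping and \eqref{eq:downflow} give
\[
\sum_{j\ge0}\bE[I_\cL\,\Xi_j^+]=\bE^*[I_{\cL^*}\,\Xi_\iota^+]\le\bP^*(\cL^*)
=\int_{C^c}\int_\X\Delta_-(x,z)\,\P(x,dz)\,\bar\Pi(dx)\le\kappa\sqrt\delta.
\]
Together with \eqref{eq:cs}, this shows $\sum_i\theta^{-2i}r_i^2\le r_0\kappa\sqrt\delta$.
The sequence $(r_i)$ is nonincreasing, so
\[
r_j^2\,\frac{\theta^{-2j}-\theta^2}{1-\theta^2}=r_j^2\sum_{i=0}^j\theta^{-2i}\le r_0\kappa\sqrt\delta.
\]
Finally $1-\theta^2\le\sqrt\delta$, and $r_j\le r_0\le\kappa\delta$ by \eqref{eq:launch}.
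Hence $\theta^{-2j}r_j^2\le r_0^2+r_0\kappa\delta\le2\kappa^2\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:moves}]
On $\cL$, we have $J\ge j$ if and only if $G\ge T_j-1$.
Given the ladder chain, this has probability $q^{T_j-1}$.
The density of $U_0$ is at most $1/2$, so $\Prob(\cL,J\ge j)\le r_j/2$, and Lemma~\ref{lemma:moves} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $\cA=\{N^{-1}\sum_iw(Y_i)\ge1/2\}$, or the sure event if $N=\infty$.
Since $\int w^2\,dQ=\chi$, Chebyshev's inequality gives $\Prob(\cA^c)\le4\chi/N$.
For every $f\ge0$,
\begin{align}
\E\left[I_\cA\int f\,d\Pi_Y^N\right]\le\frac2N\sum_{i=1}^N\E[w(Y_i)f(Y_i)]=2\int f\,d\Pi_C,
\label{eq:domination}
\end{align}
and the resulting bound also holds when $N=\infty$.

Let $|\phi|\le\sqrt V$ and $\psi=\phi-\int\phi\,d\Pi$.
By \eqref{eq:moment}, $|\psi|\le\sqrt V+\sqrt{\kappa R}\le\sqrt{2\kappa(R+V)}$.
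For $x\in C$, put $g(x)=\E_x[S(\psi)]$ and $v(x)=\E_x[S(\psi)^2]$.
Propositions~\ref{proposition:representation} and \ref{proposition:variance} give
\[
\int g\,d\Pi_C=0,\qquad
\int v\,d\Pi_C\le\frac{178\kappa^2R}{\delta},\qquad
g^2\le v\le v_*:=\frac{486\kappa^2R}{\delta^2}.
\]
Since $S^m(1)\ge1$, we have $|\widehat\Pi(\phi)-\int\phi\,d\Pi|\le|M^{-1}\sum_mS^m(\psi)|$.
Conditional independence then gives
\[
\E\left|\widehat\Pi(\phi)-\int\phi\,d\Pi\right|^2
\le\E\left(\int g\,d\Pi_Y^N\right)^2+\frac1M\,\E\int v\,d\Pi_Y^N.
\]
By \citet[Theorem 2.1]{agapiou2017}, $\E|\int f\,d\Pi_Y^N-\int f\,d\Pi_C|^2\le4\chi\sup f^2/N$ for bounded $f$.
The first term is thus at most $4\chi v_*/N$.
By \eqref{eq:domination}, $\E\int v\,d\Pi^N_Y\le2\int v\,d\Pi_C+4\chi v_*/N$.
Adding these bounds proves the first claim.

Now consider one path with $X_0\sim\Pi_C$.
Outside $\cL$, it uses one round and one draw.
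On $\cL$, exactly $J$ of its later rounds contain a move.
Each remaining later round, except possibly the last, advances the chain by $b$ steps.
The path therefore uses at most $2+J+G/b$ rounds and at most $1+G+b(J+1)$ draws.

By \eqref{eq:launch}, $\Prob(\cL)\le\kappa\delta/2$.
Also $\E[G]\le4/\delta$ and $b\le2/\sqrt\delta$, and Proposition~\ref{proposition:moves} gives $\E[I_\cL(J+1)]\le2\kappa\sqrt\delta$.
The expected number of draws is thus at most $1+2\kappa+4\kappa\le7\kappa$.
Moreover,
\[
\Prob\left(\cL,\ J>2t/\sqrt\delta\right)\le\kappa\delta e^{-t},
\qquad
\Prob\left(\cL,\ G>4t/\delta\right)\le\tfrac12\kappa\delta e^{-t}.
\]
Since $2/\sqrt\delta\le4/(b\delta)$, the path exceeds $2+8t/(b\delta)$ rounds with probability at most $\frac32\kappa\delta e^{-t}$.
Summing over the $M$ paths and applying \eqref{eq:domination} proves the remaining claims.
\end{proof}

\section{Supporting technical results for Section~\ref{section:optimal}}

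The lower bounds use two chains on $\{0,1,2,\ldots\}$.
In both, $V(0)=1$, $V(1)=3$, $R=2$, $C=\{0\}$ and $\P(0,1)=\delta/2$.
Any probability that is not specified is a holding probability.
Then $(\P V)(0)=1+\delta$, which is Assumption~\ref{assumption:drift} at $0$ with $\kappa=1$.
Draws from $\Pi_C$ carry no information.
Throughout this appendix, $h=\sqrt\delta\le1/6$.

The \textit{reversible example} has, with $y=1+2h$,
\[
V(i)=3y^{i-1}\ \text{ and }\ \P(i,i+1)=\tfrac14\quad(i\ge1),\qquad
\P(1,0)=h,\qquad
\P(i,i-1)=\tfrac{y^2}{4}\quad(i\ge2).
\]
The ratio $(\P V-V)/V$ equals $-(y-1)^2/4=-\delta$ at $i\ge2$, and equals $-h/6\le-\delta$ at $i=1$.
Detailed balance holds with $\Pi(i)=\Pi(0)(h/2)y^{-2(i-1)}$ for $i\ge1$.
These masses sum to $\Pi(0)y^2/(8+8h)\ge\Pi(0)/8$, so
\begin{align}
\Pi(\{i>n\})\ge\tfrac19\,y^{-2n}\ge\tfrac19\,e^{-4hn}.
\label{eq:tail_reversible}
\end{align}

The \textit{non-reversible example} has $V(i)=3$, $\P(i,0)=2\delta$ and $\P(i,i+1)=1-2\delta$ for $i\ge1$.
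Then $(\P V)(i)=3-4\delta\le(1-\delta)V(i)$.
The invariant distribution satisfies $\Pi(i)=\Pi(0)(\delta/2)(1-2\delta)^{i-1}$ for $i\ge1$, so
\begin{align}
\Pi(\{i>n\})=\tfrac15(1-2\delta)^n\ge\tfrac15\,e^{-3\delta n}.
\label{eq:tail_nonreversible}
\end{align}

An algorithm may name any state, so we hide these chains in a larger space.

\begin{lemma}
\label{lemma:hidden}
Take either example and suppose $\Pi(\{i>n\})>\e$.
There are $\X$, $V$, $|\phi|\le\sqrt V$ and a family of kernels satisfying Assumption~\ref{assumption:drift} with $R=2$ and $\kappa=1$, reversible in the case of the reversible example, with the following property.
For every $p$, no algorithm with $n$ rounds estimates $\int\phi\,d\Pi$ to within $\e\sqrt R$ with probability at least $3/4$ on the whole family, and none samples within $\e$ of $\Pi$ in total variation on the whole family.
\end{lemma}

\begin{proof}
Let $\X=\{0\}\cup(\Z_+\times[-1,1])$, where $\Z_+$ denotes the positive integers.
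Put $V(i,s)=V(i)$, $\phi(0)=0$ and $\phi(i,s)=\sqrt2\,\mathrm{sign}(s)$.
Given labels $s_1,s_2,\ldots\in[-1,1]$, let the kernel act on $0$ and the states $(i,s_i)$ as in the example, and send every other state to $0$.
The other states satisfy the drift condition and have $\Pi$-measure zero, so reversibility is preserved when it holds.

Choose $|s_1|,|s_2|,\ldots$ independent and uniform on $(0,1)$.
Take $s_i>0$ for $i\le n$, and give all $s_i$ with $i>n$ one common sign, chosen uniformly and independently.
We claim that after $t\le n$ rounds, the observations are almost surely a function of $s_1,\ldots,s_t$ and of randomness independent of the labels.
This holds for $t=0$.
If it holds for $t$, then the states named in round $t+1$ are independent of $(s_i)_{i>t}$.
These labels have no atoms, so almost surely no state $(i,s_i)$ with $i>t$ is named.
A transition increases $i$ by at most one, so the answers involve only $s_1,\ldots,s_{t+1}$.
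This proves the claim.

The output after $n$ rounds is therefore independent of $(s_i)_{i>n}$.
The two signs give values of $\int\phi\,d\Pi$ that differ by $2\sqrt2\,\Pi(\{i>n\})>2\e\sqrt R$, so an estimator succeeds with average probability at most $1/2$.
The output of a sampler almost surely avoids $\{(i,s_i):i>n\}$, a set of $\Pi$-measure greater than $\e$.
In both cases the guarantee fails for some choice of labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:optimal}]
For the upper bound, apply Theorem~\ref{theorem:main} with $N=\infty$, $b=\lceil\delta^{-1/2}\rceil$, $M=\lceil12\cdot356/(\delta\e^2)\rceil$ and $t=\log(36\delta M)$.
By that theorem and Markov's inequality, each of the bounds
\[
\left|\widehat\Pi(\phi)-\int\phi\,d\Pi\right|\le\e\sqrt R,\qquad
W\le168M,\qquad
D\le2+\frac{8t}{\sqrt\delta}
\]
fails with probability at most $1/12$.
As in \citet{brent1974}, a round with $k$ draws can be split into $\lceil k/p\rceil$ rounds with at most $p$ draws each, which gives at most $W/p+D$ rounds in total.
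Stop the algorithm if it has not finished after $168M/p+2+8t/\sqrt\delta$ such rounds.
It still succeeds with probability at least $3/4$, and $t=O(\log(1/\e))$.

For the lower bound, let $n=D^*(\delta,\e,p)$.
Lemma~\ref{lemma:hidden} and \eqref{eq:tail_reversible} imply $e^{-4hn}\le9\e\le\sqrt\e$, so $n\ge\log(1/\e)/(8\sqrt\delta)$.

Next consider the reversible chains on $\{0,1\}$ with $V(0)=1$, $V(1)=3$, $R=2$, $\P(1,0)=2\delta$ and $\P(0,1)=a\delta$, where $a\in\{1/4,\,1/4+7\e\}$.
Since $a\le1/2$, both satisfy Assumption~\ref{assumption:drift} with $\kappa=1$.
The two values of $\Pi(1)=a/(a+2)$ differ by at least $14\e/(5/2)^2>2\e$.
With $\phi=\sqrt2\,I_{\{1\}}$, a successful algorithm therefore distinguishes the two chains, and the laws of its observations are at total variation distance at least $1/2$.
By Pinsker's inequality, their Kullback-Leibler divergence is at least $1/2$.
A draw from state $1$ contributes nothing to this divergence.
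A draw from state $0$ contributes at most the chi-squared divergence
\[
\frac{(7\e\delta)^2}{(\delta/4)(1-\delta/4)}\le200\,\delta\e^2.
\]
The chain rule gives $200\,np\,\delta\e^2\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:necessary}]
For (i), Lemma~\ref{lemma:hidden} and \eqref{eq:tail_nonreversible} show that $n$ rounds can suffice only if $e^{-3\delta n}\le5\e\le\sqrt\e$.

For (ii), take the reversible example and $\ell=\lfloor1/(4h)\rfloor\ge1/(8h)$.
Let $\phi=\pm\sqrt2\,I_{\{i>2\ell\}}$.
By \eqref{eq:tail_reversible}, $\Pi(\{i>2\ell\})\ge e^{-2}/9>\e$, so no output is correct for both signs.
The runs for the two signs agree until the state $2\ell+1$ is received.
A successful blind algorithm must therefore receive this state with probability at least $1/2$.
If $n>\ell/(4h)\ge1/(32\delta)$, the claim holds, so assume $2hn\le\ell/2$.

At states $i\ge2$, the increment of the chain lies in $[-1,1]$ and has mean $-h-h^2\in[-2h,0]$.
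Started at $\ell+1$, the chain can reach $B=\{1,2\ell+1\}$ within $n$ steps only if its martingale part, stopped on hitting $B$, reaches $\ell/2$ in absolute value.
By the Azuma-Hoeffding inequality, this has probability at most $2\exp(-\ell^2/(8n))$.

Regard each received state as a child of the state from which it was drawn.
If $2\ell+1$ is received, then one of the at most $np$ draws equals $\ell+1$ and has a descendant in $B$.
Fix the index of a draw, and condition on the run up to the end of its round, on the event that this draw equals $\ell+1$.
Generate its descendants with a separate source of randomness, and consider a modified run in which all of them are reported with $I_C=\phi=0$.
The true and modified runs generate the same states up to and including the first round in which a descendant lies in $B$.
In the modified run, the shape of the tree of descendants is independent of the randomness driving the transitions inside it.
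This tree has at most $np$ leaves and depth at most $n$, so it meets $B$ with probability at most $2np\exp(-\ell^2/(8n))$.
A union bound over the index gives $2(np)^2\exp(-\ell^2/(8n))\ge1/2$.
Hence $n\log(2np)\ge\ell^2/16\ge1/(1024\,\delta)$.
\end{proof}

\section{Supporting technical results for Section~\ref{section:sampling}}

\begin{proof}[Proof of Theorem~\ref{theorem:sampler}]
Since $A\ge2$, we have $n+1\le5A/\delta$ and $M\le21A^2/\delta$.
We first ignore the limit on the number of rounds.
Applying \eqref{eq:last_exit} for $k=1,\ldots,n$ and adding the term $k=0$, the probability that a trial accepts a state in a set $B$ is
\[
\frac{\bP^*(X_0\in B,\ U_0\le A,\ \sigma\le n,\ U_\sigma\le2A)}{2A(n+1)}
=\frac{1}{2(n+1)}\int_B(1-\omega)\,d\bar\Pi,
\]
where
\[
\omega(x)=\frac1A\int_0^A\Prob^*_{x,u}(\sigma>n\text{ or }U_\sigma>2A)\,du.
\]
Since $\lambda^n\le e^{-2A}$, the bounds \eqref{eq:backward} give $\omega\le2e^{H-A}$.
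By \eqref{eq:moment}, $\bar\omega:=\int\omega\,d\Pi\le4\kappa e^{-A}\le1/2$.
The law of an accepted state is $(1-\omega)\Pi/(1-\bar\omega)$.
Both this law and $\Pi$ dominate the measure $(1-\omega)\Pi$, so their total variation distance is at most $\bar\omega$.
Each trial accepts with probability at least $1/(4(n+1))$, so all trials fail with probability at most $e^{-A}$.

Now let $j=\lceil10A/\sqrt\delta\rceil$, so that $\theta^j\le e^{-5A}$.
Since $-\log q\le\delta/3$, we also have $q^{1-n}\le e^{4A/3}$.
The density of $U_0$ is at most $1/(2A)$.
By Lemma~\ref{lemma:moves}, the probability that some trial leaves $C$ and then makes at least $j$ further moves is at most
\[
\frac{M}{2A}\,\bP(\cL,\ T_j\le n)\le\frac{M}{2A}\,q^{1-n}r_j\le15\kappa Ae^{-11A/3}\le\kappa e^{-A}.
\]
Outside this event, the count in the proof of Theorem~\ref{theorem:main} shows that every trial finishes within $2+(j-1)+(n-1)/b\le15A/\sqrt\delta$ rounds.
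The total variation error is therefore at most $(4\kappa+1+\kappa)e^{-A}\le\e$.

By \eqref{eq:launch}, the expected number of trials that leave $C$ is at most $M\kappa\delta/(2A)\le10.5\,\kappa A$.
Each of them uses at most $15Ab/\sqrt\delta\le30A/\delta$ draws, and every other trial uses at most one.
The expected total is at most $(315\kappa+21)A^2/\delta\le336\kappa A^2/\delta$.
The lower bound follows from Lemma~\ref{lemma:hidden} and \eqref{eq:tail_reversible}, as in the proof of Theorem~\ref{theorem:optimal}.
\end{proof}

For a set $B$ with $\Pi(B)>0$, let $\P_B$ be the kernel on $B$ that draws from $\P$ and stays at the current state if the draw falls outside $B$.
By \eqref{eq:reversible}, it is reversible with respect to $\Pi(\cdot\mid B)$.

\begin{proof}[Proof of Corollary~\ref{corollary:minorization}]
Since $\nu(C)=1$, we have $\P_C(x,\cdot)\ge\eta\nu$ for all $x\in C$.
By Doeblin's coupling, $s$ steps of $\P_C$ from any point give a law within $e^{-\eta s}$ of $\Pi_C$ in total variation.
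Run $M$ independent copies for $s=\lceil\eta^{-1}\log(M/\e)\rceil$ rounds.
The joint law of their end points is within $\e$ of that of $M$ independent draws from $\Pi_C$.
Use these points in the ladder sampler and apply Theorem~\ref{theorem:sampler}.
No round uses more than $Mb\le42A^2\delta^{-3/2}$ processors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:polynomial}]
Let $B=\{V\le L\}$, where $L\ge R$ and $\Pi(B)>0$.
A draw outside $B$ has a larger value of $V$ than any state in $B$, so on $B$,
\[
\P_BV\le\P V\le V-c_0V^a+KI_C.
\]
Since $V$ is bounded on $B$, integrating with respect to $\Pi(\cdot\mid B)$ gives $c_0\int_BV^a\,d\Pi\le K$.
Letting $L\to\infty$ shows $\int V^a\,d\Pi\le K/c_0$.

Now fix $L=\max\{R,(K/(c_0\e))^{1/a}\}$, so that $\Pi(B^c)\le\e$ by Markov's inequality.
On $B$ we have $V^a\ge L^{a-1}V$.
Hence $\P_B$ satisfies Assumption~\ref{assumption:drift} with $\delta=c_0L^{a-1}$ and $\kappa=\max\{1,K/(\delta R)\}$.
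Its target conditioned on $C$ is still $\Pi_C$.
Theorem~\ref{theorem:sampler} gives a draw within $\e$ of $\Pi(\cdot\mid B)$, and so within $2\e$ of $\Pi$.
It uses at most $15\log(6\kappa/\e)/\sqrt\delta$ rounds and $Mb$ processors, and both $1/\delta$ and $\kappa$ are $O(\e^{-(1-a)/a})$.
\end{proof}

\end{document}
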